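# On Weighting Clustering Out of Its Bad Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**—Iterative clustering algorithms stop at local minima that can be arbitrarily poor. It has long been hoped that giving more weight to badly clustered points, as boosting does, would cure this. We prove that it does for fuzzy $k$-means and $k$-harmonic means, and we determine how far the cure goes. Take any $n$ points in dimension $d$ with aspect ratio $\Delta$, and weight each point by a suitable power of its own loss. Then every local minimum with exactly $k$ centers has covering radius within a factor $O(\sqrt\Lambda)$ of the global optimum. Here $\Lambda=p(p\ln\Delta+\ln n)$ and $p=\min(d,k)$, raised to $\ln k$ if it is smaller. No separation or generative model is assumed. Without the weights the factor is $\Omega(\sqrt\Delta)$, and with hard memberships it is $\Omega(\Delta)$ whatever the weights. For large $p$ and $\Delta$, no nondecreasing function of the loss does better than $\Omega(\sqrt{\Lambda/\ln\Lambda})$. We also give a weighted algorithm that attains the guarantee from almost every initialization, and we derive bounds for cluster recovery and for the $k$-means loss.

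**Index Terms**—Clustering, boosting, local minima, fuzzy $k$-means, harmonic means clustering, $k$-center.

## 1 Introduction

Boosting turns a weak learner into a strong one by changing the weights of the data [2]. Clustering has an obvious supply of weak procedures, since its standard algorithms only find local optima. Zhang attributed the observed robustness of $k$-harmonic means to a boosting-like weighting [3]. Hamerly and Elkan separated the effects of soft membership and of weighting experimentally [4]. Nock and Nielsen gave the analogy a formal basis and asked what can be gained by leaving the uniform distribution [1]. Their bounds assume an advantage at each round, and they compare the result with earlier iterates. They do not say whether weighting brings clustering near the *global* optimum.

Much of what has since been learned about local optima is negative. Bad ones exist for Gaussian mixtures [6] and for $k$-means [7], even with three well-separated clusters. Fuzzy $k$-means [5] can converge to arbitrarily poor solutions [8]. The global convergence results that we know require data drawn from the model, together with two components [9], one dimension [10], or surplus components [11]. Annealing the memberships helps in practice [12], but has no global guarantee. Combinatorial methods do achieve constant factors [13], [14], by placing or swapping centers at arbitrary distances. We do not improve on their factors. Our question is whether the familiar iteration can itself be freed of its bad local minima.

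We answer this question as follows.

1. Fuzzy $k$-means is provably a weak learner. Under any weights, each local minimum puts a guaranteed fraction of the weighted loss on points that it clusters nearly as well as any competitor does (Lemma 3).
2. Weighting boosts this guarantee to all points, on every data set (Theorem 1).
3. A weighted algorithm attains the guarantee from almost every initialization (Theorem 2).
4. Among weights that depend only on a point's loss, the factor obtained is optimal up to the square root of its own logarithm (Theorem 3).

To our knowledge, no earlier result bounds all local minima of such an iteration, with exactly $k$ centers and on arbitrary data, by a factor polylogarithmic in $n$ and $\Delta$.

The weights themselves are not new in spirit. If the update of [1] is applied to the logarithm of the loss with a constant coefficient, it telescopes into a power of the loss. The resulting objective is a tilted risk [15]. Its limit is the Riesz polarization problem, whose global optima are known to be related to covering [16], [17]. Our proof combines the subharmonicity behind Earnshaw's theorem in electrostatics with a dimension count.

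Section 2 fixes the notation. Section 3 proves the guarantees. Section 4 constructs the data sets that limit every weighting rule, and Section 5 concludes.

## 2 Definitions and Preliminaries

The data $\mathcal X=\{x_1,\dots,x_n\}$ lie in $\mathbb R^d$, with repetitions allowed. A *configuration* is a list $\mu=(\mu_1,\dots,\mu_k)$ of $k\le n$ centers, and $p=\min(d,k)$.

To avoid divisions by zero we measure lengths by
$$[z]=\sqrt{1+\|z\|^2}.$$
This function is convex and 1-Lipschitz. We fix $\Delta\ge3$ with $[x_i-x_{i'}]\le\Delta$ for all $i,i'$.

The unit of length is a resolution chosen by the user. Suppose that there are more than $k$ distinct points and that the unit is half their smallest distance. Then $\Delta$ can be taken of the order of the aspect ratio, and using $[\cdot]$ changes the optimal covering radius by a factor of at most $\sqrt2$.

Fix an exponent $a\ge2$. For $x\in\mathbb R^d$, let $r_j(x)=[\mu_j-x]$ and define
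$$h(x;\mu)=\min_j r_j(x),\qquad \rho(x)=\Big(\sum_j r_j(x)^{-a}\Big)^{-1/a},\qquad m_j(x)=\Big(\frac{\rho(x)}{r_j(x)}\Big)^a .$$
These are the hard distance, the soft distance and the memberships. We have $\sum_jm_j=1$ and
$$k^{-1/a}h\le\rho\le h.\tag{1}$$
A subscript $i$ denotes evaluation at $x_i$. The *covering radius* of $\mu$ is $\max_ih(x_i;\mu)$.

The loss of $x_i$ in fuzzy $k$-means with fuzzifier $1+2/a$ is $\rho_i^2$. Given weights $w_i$, the center update is [1]
$$\mu_j\leftarrow\frac{\sum_iw_i\,m_{ij}^{1+2/a}\,x_i}{\sum_iw_i\,m_{ij}^{1+2/a}}.\tag{2}$$

A *weighting rule* is a positive $C^1$ function $\omega$ on $(0,\infty)$. Together with fixed prior weights $u_i>0$, it gives $w_i=u_i\omega(\rho_i)$. Its *steepness* is
$$Q(\rho)=2+\rho\,\omega'(\rho)/\omega(\rho).$$
The *power rule* $\omega(\rho)=\rho^{q-2}$ has steepness $q$. It gives fuzzy $k$-means for $q=2$ and $k$-harmonic means for $q=a$. For $q=0$ and $a>d$, it gives EM for the locations of a uniform mixture of Student densities.

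Let $\varphi'(\rho)=\rho\,\omega(\rho)$, and define
$$G(\mu)=\sum_iu_i\varphi(\rho_i),\qquad W_i=w_i\rho_i^2,\qquad W(\mathcal A)=\sum_{x_i\in\mathcal A}W_i .$$
Thus $W_i$ is the weighted loss of $x_i$. Direct differentiation gives
$$\nabla_{\mu_j}G=\sum_iw_im_{ij}^{1+2/a}(\mu_j-x_i).\tag{3}$$
The fixed points of the weighted iteration are therefore exactly the stationary points of $G$. Their centers lie in the convex hull of $\mathcal X$.

**Definition 1.** *A configuration is $\epsilon$-stable if its centers lie in the convex hull of $\mathcal X$, $\|\nabla G\|\le\epsilon W(\mathcal X)$, and $\nabla^2G\succeq-\epsilon W(\mathcal X)I$.*

Every local minimum of $G$ is $0$-stable.

For a direction $\delta=(\delta_1,\dots,\delta_k)$, put
$$s_j(x)=\frac{\langle\mu_j-x,\delta_j\rangle}{r_j(x)^2},\qquad v_j(x)=\frac{\|\delta_j\|}{r_j(x)},\qquad g(x)=\sum_jm_j(x)s_j(x).$$
Note that $|s_j|\le v_j\le\|\delta\|$ and $|g|\le\|\delta\|$.

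**Lemma 1.** *The first two derivatives of $G$ along $\delta$ are $G'=\sum_iW_ig_i$ and*
$$G''=\sum_iW_i\Big[(Q(\rho_i)+a)g_i^2-\sum_jm_{ij}\big((a+2)s_{ij}^2-v_{ij}^2\big)\Big].\tag{4}$$

**Proof.** Along $\delta$ we have $(\ln r_j)'=s_j$, $(\ln\rho)'=g$, $s_j'=v_j^2-2s_j^2$ and $m_j'=am_j(g-s_j)$. Hence $g'=ag^2-\sum_jm_j((a+2)s_j^2-v_j^2)$. Finally, $(u_i\varphi(\rho_i))'=W_ig_i$ and $W_i'=Q(\rho_i)W_ig_i$. □

## 3 A Boosting Theorem for Soft Clustering

Equation (4) contains the plan. If the points that carry the weight are far from the centers, each center has a direction in which the second term is negative. This gives $k$ degrees of freedom. The first term opposes the move, but $g$ is almost constant on each cluster of a much better solution. Cancelling $g$ on $k$ clusters costs only $k-1$ conditions, because stationarity supplies the last one. A descent direction therefore remains.

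### 3.1 Every Local Minimum Is a Weak Clustering

We first bound the variation of $g$ within a cluster.

**Lemma 2.** *Let $\epsilon\le1/(9a)$ and $\|y-x\|\le\epsilon\,h(x;\mu)$. Then*
$$(g(y)-g(x))^2\le13\epsilon^2\sum_jm_j(x)\big(a^2s_j(x)^2+v_j(x)^2\big).$$

**Proof.** On the segment from $x$ to $y$, each $r_j$, and hence $\rho$, stays within a factor $1\pm\epsilon$ of its value at $x$. Since $a\epsilon\le1/9$ and $\epsilon\le1/18$,
$$\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^a\le e^{2a\epsilon/(1-\epsilon)}\le1+3a\epsilon .$$
Thus $|m_j(y)-m_j(x)|\le3a\epsilon\,m_j(x)$, and $m_j(y)\le\frac43m_j(x)$.

The Jacobian of $z\mapsto z/[z]^2$ has norm at most $[z]^{-2}$, so $|s_j(y)-s_j(x)|\le\epsilon v_j(x)/(1-\epsilon)^2$. Together these bounds give
$$|g(y)-g(x)|\le\epsilon\sum_jm_j(x)\big(3a|s_j(x)|+2v_j(x)\big).$$
Square, and apply the Jensen and Cauchy–Schwarz inequalities. □

Suppose that the steepness never exceeds $q\ge2$, and set
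$$B=q+a,\qquad\kappa=9\sqrt{aB},\qquad\Gamma=k\Delta^{a+2},\qquad\gamma=\frac1{24B\Gamma}.\tag{5}$$
Given a competing configuration $\nu$ of $k$ centers, we say that $\mu$ *serves* $x_i$ if $h(x_i;\mu)\le\kappa\,h(x_i;\nu)$.

**Lemma 3.** *Let $a+2\ge2p$ and let $\mu$ be $\gamma$-stable. For every $\nu$, the set $\mathcal S$ of served points satisfies $W(\mathcal S)\ge\gamma W(\mathcal X)$.*

**Proof.** Scale the priors so that $W(\mathcal X)=1$. Let $\mathcal U$ be the set of unserved points, which we may suppose nonempty. Split $\mathcal X$ into cells $\mathcal X_1,\dots,\mathcal X_k$ according to the nearest center of $\nu$, numbered so that $W(\mathcal X_k)\ge1/k$. Define two quadratic forms in $\delta$:
$$P=\sum_{x_i\in\mathcal U}W_i\sum_jm_{ij}s_{ij}^2,\qquad V=\sum_{x_i\in\mathcal U}W_i\sum_jm_{ij}v_{ij}^2 .$$

*One direction for each center.* Fix $j$. For $x_i\in\mathcal U$, let $y_i=(\mu_j-x_i)/r_{ij}$, and let $\lambda_i\propto W_im_{ij}/r_{ij}^2$ sum to one. We claim that some unit vector $e_j$ satisfies
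$$\sum_i\lambda_i\langle y_i,e_j\rangle^2\ge\frac3{4p}.$$

Unserved points have $r_{ij}>\kappa$, so $\|y_i\|^2=1-r_{ij}^{-2}\ge3/4$. The top eigenvector of $\sum_i\lambda_iy_iy_i^\top$ therefore achieves $3/(4d)$.

Alternatively, some cell $\mathcal X_l$ has $\lambda$-mass at least $1/k$. It contains an unserved point, so $\mu_j\ne\nu_l$. Take $e_j$ parallel to $\mu_j-\nu_l$. For unserved $x_i\in\mathcal X_l$, the component of $\mu_j-x_i$ orthogonal to $e_j$ has norm at most $\|\nu_l-x_i\|$. Hence
$$\langle y_i,e_j\rangle^2\ge1-[\nu_l-x_i]^2/r_{ij}^2\ge1-\kappa^{-2}\ge3/4 .$$
This choice achieves $3/(4k)$, and the claim follows.

Consequently, on the $k$-dimensional space of directions with $\delta_j\in\mathbb Re_j$ for all $j$,
$$(a+2)P\ge\tfrac32V.\tag{6}$$

*The dimension count.* Choose a unit vector $\delta$ in this space such that $\sum_{x_i\in\mathcal X_l}W_ig_i=0$ for $l=1,\dots,k-1$. The corresponding sum over $\mathcal X_k$ is then $G'$, whose absolute value is at most $\gamma$. The variance of $g$ on a cell is at most its mean square deviation from any constant, so
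$$\sum_iW_ig_i^2\le\sum_l\sum_{x_i\in\mathcal X_l}W_i\big(g_i-g(\nu_l)\big)^2+k\gamma^2 .$$
For served points, bound the square by $4$. For unserved points, use Lemma 2 with $\epsilon=1/\kappa$. Since (6) implies $a^2P+V\le a(a+2)P$, we get
$$B\sum_iW_ig_i^2\le\tfrac16(a+2)P+4B\,W(\mathcal S)+Bk\gamma^2 .$$

*The curvature.* Insert this bound in (4). The served points contribute at most $W(\mathcal S)$ to the remaining terms. Using (6) and $Bk\gamma\le1$, we find
$$-\gamma\le G''\le-\tfrac56(a+2)P+V+5B\,W(\mathcal S)+\gamma\le-\tfrac14V+5B\,W(\mathcal S)+\gamma .$$

Soft membership now gives a lower bound on $V$. We have $\rho_i^a\ge1/k$ and $r_{ij}\le\Delta$, so $m_{ij}/r_{ij}^2\ge1/\Gamma$ for *all* $i$ and $j$. Thus $V\ge W(\mathcal U)/\Gamma$, and
$$W(\mathcal U)\le8\Gamma\gamma+20B\Gamma\,W(\mathcal S)\le\tfrac1{12}+20B\Gamma\,W(\mathcal S).$$
Since $W(\mathcal U)=1-W(\mathcal S)$, we conclude that $W(\mathcal S)\ge\frac{11}{12\cdot21B\Gamma}\ge\gamma$. □

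With $q=2$, Lemma 3 applies to ordinary fuzzy $k$-means under arbitrary fixed weights. It plays the role of the weak learning assumption, but it holds for every data set.

### 3.2 From a Weak to a Strong Clustering

The advantage $\gamma$ is tiny. Under the power rule, however, only its $q$th root matters.

**Theorem 1.** *Let $a\ge\max(2,2p-2)$ and $q\ge2\ln(nk\Delta^{a+2})$, and put*
$$\alpha=40\,k^{1/a}\sqrt{aq}.$$
*Fix any targets $\tau_1,\dots,\tau_n>0$, and use the weights $w_i=\tau_i^{-q}\rho_i^{q-2}$. Then every $\gamma$-stable configuration $\mu$, and in particular every local minimum of $G$, satisfies*
$$\max_i\frac{h(x_i;\mu)}{\tau_i}\le\alpha\,\min_\nu\max_i\frac{h(x_i;\nu)}{\tau_i}.\tag{7}$$
*With $\rho_i$ in place of $h(x_i;\mu)$, the factor $k^{1/a}$ can be dropped.*

**Proof.** Here $W_i=(\rho_i/\tau_i)^q$. Fix $\nu$ and let $R=\max_ih(x_i;\nu)/\tau_i$. By (1), each served point has $W_i\le(\kappa R)^q$. Lemma 3 then gives, for every $i$,
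$$(\rho_i/\tau_i)^q\le W(\mathcal X)\le W(\mathcal S)/\gamma\le n(\kappa R)^q/\gamma .$$
Since $\Delta\ge3$, we have $q\ge2(a+2)\ge8$ and $B\le3q/2$. Therefore
$$\kappa(n/\gamma)^{1/q}\le9\sqrt{3aq/2}\;e^{1/2}(36q)^{1/q}\le40\sqrt{aq}.$$
This bounds $\rho_i/\tau_i$, and (1) gives (7). □

The guarantee is pointwise. If some $k$ centers meet all the targets, then every local minimum meets all of them within a factor $\alpha$.

With equal targets, (7) bounds the covering radius. Taking $a=\max(2p,\ln k)$ and the smallest allowed $q$ gives
$$\alpha=O\big(\sqrt{a(a\ln\Delta+\ln n)}\big).\tag{8}$$

When $d$ and $k$ are both large, one can first project the data to $O(\ln n)$ dimensions with distortion at most $2$ [18]. Then $\alpha=O(\ln n\sqrt{\ln\Delta})$. Every local minimum then induces clusters whose diameters in the original space are $O(\alpha)$ times the optimal radius.

The experiments of [1] suggest that weighting helps most when cluster sizes are very unequal. The next statement allows clusters of a single point.

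**Corollary 1.** *Suppose that $\mathcal X$ consists of $k$ nonempty groups, that $[x-\nu_l]\le R$ on group $l$, and that $\|\nu_l-\nu_{l'}\|>2(\alpha+1)R$ for $l\ne l'$. With equal targets, the nearest-center partition of every local minimum in Theorem 1 is exactly the partition into groups.*

**Proof.** By (7), the center nearest to a point of group $l$ lies within $(\alpha+1)R$ of $\nu_l$. These $k$ balls are disjoint, so each contains exactly one center. □

Unequal targets give a bound on $\mathrm{cost}(\mu)=\sum_ih(x_i;\mu)^2$, which is the $k$-means loss plus the resolution term $n$. Let $\mathrm{OPT}_{k'}$ be its minimum over $k'$ centers. We use radii of the kind introduced for facility location [19], [20]. For $\lambda>0$, set
$$\tau_i=\min\big\{\tau\ge1:\ \tau^2\,|\{i':\|x_{i'}-x_i\|\le\tau\}|\ge\lambda\big\}.$$

**Corollary 2.** *Let $k'\le k$ and $\mathrm{OPT}_{k'}<(k-k'+1)\lambda\le2\,\mathrm{OPT}_{k'}$. With these targets, every local minimum in Theorem 1 satisfies*
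$$\mathrm{cost}(\mu)\le10\alpha^2\Big(3+\frac{2k'}{k-k'+1}\Big)\mathrm{OPT}_{k'}.$$

**Proof.** Let $\nu^*$ be optimal with $k'$ centers. Scan the points $x_i$ at distance more than $2\tau_i$ from $\nu^*$ in order of increasing $\tau_i$. Keep a point if its closed ball of radius $\tau_i$ misses the balls already kept.

Each kept ball contributes at least $\lambda$ to $\mathrm{OPT}_{k'}$, so at most $k-k'$ points are kept. Adding them to $\nu^*$ puts a center within $2\tau_i$ of every $x_i$. Hence (7) gives $h(x_i;\mu)^2\le5\alpha^2\tau_i^2$.

Now let $\mathcal Y$ be a cluster of $\nu^*$, with center $z$, and let $b^2$ be the mean of $[x-z]^2$ on $\mathcal Y$. At least half of $\mathcal Y$ lies within $\sqrt2b$ of $z$. So, for $x_i\in\mathcal Y$,
$$\tau_i\le\max\big([x_i-z]+\sqrt2b,\ \sqrt{2\lambda/|\mathcal Y|}\big).$$
Summing the squares gives $\sum_i\tau_i^2\le6\,\mathrm{OPT}_{k'}+2k'\lambda$. □

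The factor is $O(k\alpha^2)$ against $k$ centers and $O(\alpha^2/\epsilon)$ against $(1-\epsilon)k$ centers. Since $n\le\mathrm{OPT}_{k'}\le n\Delta^2$, it suffices to try $O(\ln\Delta)$ values of $\lambda$ and keep the best result.

### 3.3 Reaching a Stable Configuration

Steep weights can make update (2) overshoot. We avoid this by choosing weights that anticipate the update. As in [1], they solve a convex problem at each round. Write
$$\ell_i(\mu\mid\mu')=\sum_jm_{ij}(\mu')^{1+2/a}[\mu_j-x_i]^2 .$$

**Algorithm 1.** Boosted Soft Clustering

**Input:** $\mathcal X$, an initial configuration $\mu^0$, exponents $a,q$ as in Theorem 1, priors $u_i=\tau_i^{-q}$, and any $\eta\in(0,1)$.

**For** $t=0,1,\dots$:

1. Compute the memberships at $\mu^t$.
2. Choose $w\ge0$ to maximize the concave function
$$\min_\mu\sum_iw_i\ell_i(\mu\mid\mu^t)-\frac{q-2}q\sum_iu_i(w_i/u_i)^{q/(q-2)}.$$
3. Let $T(\mu^t)$ be the result of (2) with these weights, and set $\mu^{t+1}=(1-\eta)\mu^t+\eta T(\mu^t)$.

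**Theorem 2.** *Algorithm 1 never increases $G$, and it converges from every initialization. For Lebesgue-almost every initialization, its limit is $0$-stable and therefore satisfies (7).*

**Proof.** Here $G=\frac1q\sum_iu_i\rho_i^q$. Define
$$M(\mu\mid\mu')=\frac1q\sum_iu_i\ell_i(\mu\mid\mu')^{q/2}.$$
Hölder's inequality, applied to $\sum_jm_{ij}(\mu')=1$, gives $\ell_i(\mu\mid\mu')\ge\rho_i(\mu)^2$, with equality at $\mu=\mu'$. Thus $M(\cdot\mid\mu')$ lies above $G$ and touches it at $\mu'$. In particular,
$$\nabla_1M(\mu\mid\mu)=\nabla G(\mu).\tag{9}$$

The function $M(\cdot\mid\mu^t)$ is strongly convex. Let $\hat\mu$ be its minimizer, and let $\hat w_i=u_i\ell_i(\hat\mu\mid\mu^t)^{q/2-1}$. The optimality condition for $\hat\mu$ says that $\hat\mu$ is the result of (2) with weights $\hat w$. By Young's inequality, the function in Step 2 is at most $2M(\hat\mu\mid\mu^t)$, with equality exactly at $\hat w$. Hence $T(\mu^t)=\hat\mu$. Since $M$ is real analytic, so is $T$, by the implicit function theorem.

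All centers stay in the convex hull of $\mathcal X$ and the initial centers. On this compact set, $M$ is uniformly smooth and strongly convex in its first argument. So, for constants $c_1,c_2>0$,
$$G(\mu^t)-G(\mu^{t+1})\ge c_1\|\mu^{t+1}-\mu^t\|^2\ge c_2\|\nabla G(\mu^t)\|\,\|\mu^{t+1}-\mu^t\| .$$
A bounded sequence that satisfies these inequalities for an analytic function converges [21]. Its limit is fixed by $T$, and is stationary by (9).

Let $\Phi=(1-\eta)\,\mathrm{id}+\eta T$. At a stationary point, write $H=\nabla^2G$ and $J=\nabla_1^2M$. Differentiating (9) and the optimality condition for $T$ gives
$$D\Phi=I-\eta J^{-1}H .$$
Since $H\preceq J$, all eigenvalues of $D\Phi$ are real and at least $1-\eta>0$. Thus the analytic function $\det D\Phi$ is not identically zero. It follows that $\Phi$ is a local diffeomorphism outside a null set, so preimages of null sets are null.

We finish as in [22]. If $H$ has a negative eigenvalue, then $D\Phi$ has an eigenvalue larger than $1$. The center-stable manifold theorem [23] gives a neighborhood in which the points whose forward orbits never leave form a null set. Countably many such neighborhoods cover all these stationary points. An orbit converging to one of them must enter one of the corresponding null sets. The initializations for which this happens form a null set. □

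Theorem 2 gives no rate. Because Theorem 1 tolerates approximate stability, a second-order descent does have a finite bound from every start.

**Lemma 4.** *In the setting of Theorem 1, start from any centers in the convex hull of $\mathcal X$. A $\gamma$-stable configuration is reached in $(kq\Delta^a)^{O(1)}$ steps along the gradient or a lowest eigenvector of the Hessian, each followed by projection onto the hull.*

**Proof.** Along a unit direction, the identities in the proof of Lemma 1, with $(v_j^2)'=-2s_jv_j^2$, give $|G''|=O(q)W(\mathcal X)$ and $|G'''|=O(q^2)W(\mathcal X)$. Also, $W(\mathcal X)=qG$ changes by a factor of at most $e$ over a distance $1/q$.

If $\mu$ is not $\gamma$-stable, take a step of length $c\gamma/q^2$, for a small constant $c$, along the violating direction with the appropriate sign. By Taylor's formula, this multiplies $G$ by $1-\Omega(\gamma^3/q^3)$. Projection increases no $r_{ij}$. Finally, $\ln G$ varies by at most $q\ln(k\Delta)$ on the hull. □

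## 4 The Limits of Weighting

In this section $u_i=1$, the rule $\omega$ is nondecreasing, and $\varphi(0)=0$. Thus $\varphi$ is convex and $Q\ge2$. The *ratio* of a configuration is $\max_i\rho_i$ divided by the optimal covering radius with the same number of centers. By (1), a lower bound on the ratio also holds for the hard distance.

**Theorem 3.** *There are absolute constants $c,C,p_0>0$ with the following property. Let $p=\min(d,k)\ge p_0$, $n\ge k$, $\Lambda=p(p\ln\Delta+\ln n)$ and $\Delta\ge\Lambda^C$. For every $a\ge2$ and every nondecreasing rule, there is a set of at most $n$ points in $\mathbb R^d$, with all $[x_i-x_{i'}]\le\Delta$, on which $G$ has a local minimum with some $k'\le k$ centers and ratio at least*
$$c\sqrt{\Lambda/\ln\Lambda}.$$

Theorem 1 with $a=2p$ gives ratio $O(\sqrt\Lambda)$ for all these data sets and all $k'\le k$ at once. When $d\ge\ln k$, it gives the same bound for the hard distance.

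The proof rests on a dilemma. A flat rule cannot move a spare center across a wide gap, while a steep rule creates new local minima.

### 4.1 Flat Rules

**Lemma 5.** *Let $\sigma\ge8$, $R\ge6\sigma$ and $D\ge20R$. Suppose that $Q\le Q_0$ on $[\sigma/4,7R]$, and put $F=(28R/\sigma)^{Q_0}$. Each of the following collinear data sets has a local minimum of ratio at least $R/(6\sigma)$:*

1. *the points $0,\ 4\sigma,\ D-R,\ D+R$, with three centers, if $4F(14R/D)^a<1$;*
2. *$N$ copies each of $0$ and $4\sigma$ and one copy of $2R$, with two centers, if $N>2F$.*

**Proof.** In both cases the optimal radius is at most $3\sigma$, and $\rho\ge h/2$. It suffices to find a local minimum that leaves some point at distance at least $R$ from all centers.

Let $E(\rho)=\rho\varphi'(\rho)$, so that $d\ln E/d\ln\rho=Q$. Convexity gives $\varphi(\sigma/2)\ge4\varphi(1)$ and $\varphi(\sigma/2)\ge E(\sigma/4)$. Hence
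$$\varphi(\sigma/2)-2\varphi(1)\ge\frac{E(7R)}{2F}.\tag{10}$$

For the first set, minimize $G$ subject to
$$\|\mu_1\|\le\sigma,\qquad\|\mu_2-4\sigma\|\le\sigma,\qquad\|\mu_3-D\|\le5R .$$
The third constraint is not tight at a minimizer. Otherwise we would have $G\ge2\varphi(2R)>2\varphi(1)+2\varphi(R+1)\ge G(0,4\sigma,D)$.

Suppose that one of the first two constraints is tight. Moving $(\mu_1,\mu_2)$ to $(0,4\sigma)$ then saves at least the left side of (10) on the first two points. For each of the last two points, throughout the region, we have $r_3\le7R$ and $r_1,r_2\ge D/2$. Therefore
$$r_3\big(1-(14R/D)^a\big)\le\rho\le r_3 .$$
The move costs at most $2E(7R)(14R/D)^a$ on these two points, which is less than the saving. So the minimizer is interior, and it is a local minimum. One of the last two points is at distance at least $R$ from all its centers.

For the second set, take a global minimum. If $0$ or $4\sigma$ had no center within distance $\sigma$, then (10) would give
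$$G\ge N\varphi(\sigma/2)>2N\varphi(1)+\varphi(2R)\ge G(0,4\sigma).$$
So each has a center within $\sigma$, and the last point is at distance at least $R$ from both centers. □

For ordinary fuzzy $k$-means and $k$-harmonic means, take $Q_0=a$, $\sigma=8$, $R=\sqrt\Delta/15$ and $D=\Delta/2$. For large $\Delta$, Lemma 5 gives ratio $\Omega(\sqrt\Delta)$, whatever the value of $a$.

Hard memberships fare worse. Use the same four points with $\sigma=8$, $R=\Delta/10$ and $D=\Delta/2$, and start $k$-means near $(0,4\sigma,D)$. Under any sequence of positive weights, each center moves into the convex hull of its own cluster, and the partition never changes. The covering radius stays $\Omega(\Delta)$ times the optimum.

### 4.2 Steep Rules

Put three centers near the edge midpoints of a triangle, and a close pair of points at each vertex. Rotating the centers would lead to the optimum. A steep rule blocks this rotation, because it harms one point of each pair.

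**Lemma 6.** *There is $c_0\in(0,1/4]$ with the following property. Suppose that $a,\rho_0\ge1/c_0$, $0<\theta\le c_0/a$ and $Q(\rho_0)\ge27/(a\theta^2)$. Then there are six coplanar points, of diameter at most $4\rho_0$, with a local minimum of three centers at which every $\rho_i$ equals $\rho_0$. Their optimal radius with three centers is at most $1+2\theta\rho_0$.*

**Proof.** Throughout, $o(1)$ denotes a quantity that tends to zero uniformly as $c_0\to0$.

Use polar coordinates, with $j$ taken modulo $3$. Place the points at radius $Z$ and angles $\pi/3+2\pi j/3\pm\theta$. Place the centers at radius $yZ$ and angles $2\pi j/3$, where $y\in[0.4,0.6]$. Each point sees the centers at angular differences $\psi=\pi/3+\theta,\ \pi/3-\theta,\ \pi-\theta$, with
$$r(\psi)^2=1+Z^2(1+y^2-2y\cos\psi).$$
All points therefore have the same soft distance, which increases with $Z$. Choose $Z=Z(y)$ to make it equal to $\rho_0$. This choice is continuous in $y$, and $\rho_0/2\le Z\le2\rho_0$. The bounds on the diameter and on the optimal radius follow.

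The first two values of $r^2$ are at most half the third, so the remote center has membership at most $2^{-a/2}$. By symmetry, the gradient at each center is radial. By (3), it vanishes when $y$ is the mean of the three values $\cos\psi$, weighted by $r(\psi)^{-a-2}$. This mean is $1/2+O(1/a)$. The intermediate value theorem thus gives a stationary configuration with $y=1/2+O(1/a)$.

We show that its Hessian is positive definite. Components of $\delta$ orthogonal to the plane only add positive terms to (4), so we may take $\delta$ in the plane. Let $\delta_j$ have counterclockwise component $Z\beta_j$ and radial component $Z\zeta_j$, normalized by
$$\sum_j(\beta_j^2+\zeta_j^2/a)=1 .$$

Consider the point at radius $Z$ and angle $\pi/3+2\pi j/3+\xi$, with $|\xi|\le\theta$. For centers $j$ and $j+1$, it has $r^2=(3/4+o(1))Z^2$ and $m=1/2+o(1)$. The radial components enter $s_j$ and $s_{j+1}$ with coefficients $O(1/a)$, and they are at most $\sqrt a$ in absolute value. Hence
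$$s_j=-\tfrac2{\sqrt3}\beta_j+o(1),\qquad s_{j+1}=\tfrac2{\sqrt3}\beta_{j+1}+o(1),$$
$$\partial_\xi\ln r_j=\tfrac1{\sqrt3}+o(1),\qquad\partial_\xi\ln r_{j+1}=-\tfrac1{\sqrt3}+o(1).$$
For all three centers, $s$ and $\partial_\xi s$ are $O(\sqrt a)$. Since $\partial_\xi m_l=am_l(\partial_\xi\ln\rho-\partial_\xi\ln r_l)$ and $\partial_\xi\ln\rho=o(1)$, we obtain
$$\partial_\xi g=\tfrac a3\big(\beta_j+\beta_{j+1}+o(1)\big).$$

Integrate this over $[-\theta,\theta]$. The sum of two squares is at least half the square of the difference, and $\sum_j(\beta_j+\beta_{j+1})^2\ge\sum_j\beta_j^2$. Therefore
$$\sum_ig_i^2\ge\tfrac29a^2\theta^2\Big(\sum_j\beta_j^2-o(1)\Big).$$
Each center has four nearby points, which gives
$$\sum_{i,j}m_{ij}s_{ij}^2=\tfrac83\sum_j\beta_j^2+o(1),\qquad\sum_{i,j}m_{ij}v_{ij}^2\ge2\sum_j\zeta_j^2 .$$
All the $W_i$ are equal. Replacing $Q(\rho_0)+a$ in (4) by the smaller number $27/(a\theta^2)$, we find
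$$\frac{G''}{aW_1}\ge\Big(6-\frac83\Big)\sum_j\beta_j^2+\frac2a\sum_j\zeta_j^2-o(1)\ge2-o(1).$$
This is positive when $c_0$ is small. □

### 4.3 Proof of Theorem 3

Let $K=27/c_0^2$, $c=1/(8\sqrt K)$, $C=16K$ and $A=c\sqrt{\Lambda/\ln\Lambda}$. Choose $p_0$ large enough that $p-3\ge p/2\ge1/c_0$ and $1/c_0\le A\le\Lambda/168$. We exhibit a local minimum of ratio at least $A$.

Suppose first that $a<p-3$. Take the $p$ vertices of a regular simplex of circumradius $\Delta/3$, and put $p$ centers at its centroid. This configuration is stationary. By the isotropy of the simplex, $\sum_is_{ij}^2\le\sum_iv_{ij}^2/(p-1)$ for each $j$. The weights and memberships are uniform and $a+2<p-1$, so (4) is positive definite. The optimal radius is $1$, and the ratio is at least $\Delta/(3\sqrt p)\ge A$.

Now suppose that $a\ge p-3$. Set
$$\theta=\min\Big(\frac1{4A},\frac{c_0}a\Big),\qquad Q_0=\frac{27}{a\theta^2}\le K\Big(\frac{A^2}a+a\Big).$$
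If $Q(\rho_0)\ge Q_0$ for some $\rho_0\in[4A,672A^2]$, then Lemma 6 gives ratio at least $\rho_0/(1+2\theta\rho_0)\ge A$.

Otherwise, apply Lemma 5 with $\sigma=16A$, $R=96A^2$ and $D=\Delta/2$. Then $F=(168A)^{Q_0}$. Using $p\le2a$ and $\Delta\ge\Lambda^{16K}$, we get
$$\ln F\le\frac{Kc^2\Lambda}a+Ka\ln\Lambda\le\frac{a\ln\Delta+\ln n}8 .$$
Hence $F\le\max(\Delta^a,n)^{1/4}$.

If $\Delta^a\ge n$, the first case of Lemma 5 applies, because $14R/D\le\Delta^{-1/2}$. If $n>\Delta^a$, the second case applies with $N=\lfloor(n-1)/2\rfloor$. In either case the ratio is at least $R/(6\sigma)=A$.

All these data sets have at most $n$ points and satisfy $[x_i-x_{i'}]\le\Delta$. □

## 5 Conclusion

The analogy between boosting and weighted clustering extends to a weak-to-strong theorem. Soft memberships make every local minimum a weak solution, and weights that grow with the loss make it a strong one. For fixed $d$, $k$ and $n$, the worst local minimum improves from $\Omega(\sqrt\Delta)$ to $O(\sqrt{\ln\Delta})$ times the optimal radius. Both ingredients are necessary, and the power rule is nearly the best function of the loss.

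Several questions remain open. We have no bound on the number of rounds of Algorithm 1, and the bound of Lemma 4 is exponential in $a$. Our proof uses memberships with polynomial tails, so it does not cover Gaussian EM. Finally, Theorem 3 concerns weights that depend only on the current loss. Weights with memory, such as the adaptive ones of [1], might remove the remaining dependence on $\Delta$.
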